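# AN INVERSE SQUARE LAW FOR THE BEST ERROR BOUND OF RANDOMLY PERTURBED CONVEX SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best constant $k$ in the global error bound for $m$ nondifferentiable convex inequalities in $\mathbb R^N$, each perturbed by an affine function with independent $\mathcal N(0,\sigma^2)$ coefficients. The probability that the solution set is a nonempty subset of the unit ball and that $k>T$ is at most $\min\{1,u,4\sqrt N u^2\}$, where $u=\sqrt m/(\sigma T)$. For $m\le N$ this is optimal up to an absolute factor. Thus $k$ has a finite mean on that event, which the usual estimate by the inverse distance to infeasibility cannot give. We also prove tail bounds of order $T^{-2}$ for Gaussian perturbations of convex inclusions with bounded domain, and for the error bound, away from the apex, of any closed convex cone cut by a uniformly random subspace. As an example, we bound the expected running time of two projection methods.

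*Mathematics Subject Classification:* 90C25, 90C31, 52A22.
*Key words:* Error bounds, convex inequalities, smoothed analysis, condition numbers, intrinsic volumes.

## 1. Introduction and motivation

Let $f_1,\dots,f_m$ be closed proper convex functions on $\mathbb R^N$, let $|\cdot|$ be the Euclidean norm and let $B$ be the closed unit ball. For $a_i\in\mathbb R^N$ and $b_i\in\mathbb R$, consider the system

$$(P)\qquad f_i(x)\le\langle a_i,x\rangle+b_i,\qquad i=1,\dots,m,$$

and put

$$F(x)=\max_i\big(f_i(x)-\langle a_i,x\rangle-b_i\big),\qquad C=\{x:\ F(x)\le0\}.$$

**Definition 1.1.** *The margin of $(P)$ is $\eta=-\inf F$. If $C\neq\emptyset$, its best constant is*

$$k=\sup_{x\notin C}\frac{d(x,C)}{F(x)}.$$

This is the constant $k_{2,\infty}$ of Auslender and Crouzeix [5]. When $C$ is compact and interior to the domains, and $\eta>0$, they expressed $1/k$ through the subdifferential of $F$. Aboussoror and Loridan [1] recognized that expression as the value of a strong-weak Stackelberg problem and approximated it by regularization. These results identify the constant. We ask how large it is, since its size governs the sensitivity of $C$ and the speed of projection methods.

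The standard answer comes from Robinson [16]: if $C\subset B$, then $k\le2/\eta$. The margin is a distance to infeasibility, so $1/\eta$ is a condition number in the sense of Renegar [15]. Such condition numbers have been analysed for random and randomly perturbed linear systems [9, 10], and for arbitrary regular cones [2]. The tail bounds are of order $1/T$ at best, because the ill-posed data form a hypersurface. The resulting infinite means are usually avoided by taking logarithms or by discarding exceptional inputs [3]. For matrix games, an error bound constant was shown in [4] to be polynomial with high probability. We know of no tail estimate better than $1/T$ for general convex systems.

We shall see that the best constant behaves better than these condition numbers. The random model is the following one.

**(1.1)** *All the coordinates of the $a_i$ and all the $b_i$ are independent $\mathcal N(0,\sigma^2)$ variables.*

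Nonzero means can be absorbed in the $f_i$, so this is the model of smoothed analysis. We also treat two other kinds of systems.

**Examples.**

1) *Convex inclusions.* Let $\Gamma\subset B\times\mathbb R^m$ be closed and convex, and put $\Gamma(x)=\{y:(x,y)\in\Gamma\}$. Let $A$ be the matrix with rows $a_i$. The inclusion

$$(I)\qquad Ax+b\in\Gamma(x)$$

covers equations, second-order cone constraints and matrix inequalities over any closed convex subset of $B$. If its solution set $C$ is nonempty, its best constant is

$$k_I=\sup_{x\notin C}\frac{d(x,C)}{d(Ax+b,\Gamma(x))}.$$

2) *A cone and a subspace.* Let $K\subset\mathbb R^N$ be a closed convex cone, $L$ a subspace of codimension $m$, and $C=K\cap L$. With $\Pi$ denoting metric projection, put

$$\kappa=\sup\Big\{\frac{d(x,C)}{d(x,L)}:\ x\in K\setminus L,\ \ \Pi_Cx\ne0\Big\},\qquad\sup\emptyset=0 .$$

Suppose that $C\ne\{0\}$ and that $\langle x,x'\rangle\ge0$ on $K\times K$, as holds for the orthant, the Lorentz cone and the semidefinite cone. Then the restriction $\Pi_Cx\neq0$ can be dropped: add to $x$ a small nonzero element of $C$.

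With $u=\sqrt m/(\sigma T)$, our main estimates are

$$\mathbb P(\emptyset\ne C\subset B,\ k>T)\le\min\{1,\ u,\ 4\sqrt N\,u^2\}\qquad\text{(Theorem 2.1)},$$

$$\mathbb P(C\ne\emptyset,\ k_I>T)\le\frac{256\,(m+\sqrt{mN})}{\sigma^2T^2}\qquad\text{(Theorem 3.1)},$$

$$\mathbb P(\kappa>T)\le\frac{M_0\,m(N-m)}{T^2}\qquad\text{(Theorem 3.2)}.$$

The first two hold under (1.1). In the third, $L$ is uniformly distributed and $M_0$ is an absolute constant.

Up to an absolute factor, the first estimate is optimal for every $T$ when $m\le N$. The third is optimal when $m\le N-2$ and $T^2\ge m(N-m)$, and is then attained by a linear subspace $K$. It is, up to a constant, the square of the bound obtained in [2] for the Grassmann condition number. Moreover, the tail of $k$ is exactly of order $T^{-2}$ for *every* system $(P)$ whose common domain lies in $B$ and contains at least two points.

**Remark 1.1.** Both parts of the perturbation are needed. Take $m=N=1$ and the domain $[-1,1]$. If $f_1=0$ and $b_1=0$, then $k=1/|a_1|$. If $f_1(x)=x/(2T)$ and $a_1=0$, then $k=2T$ whenever $|b_1|<1/(2T)$. In both cases $k>T$ has probability of order $1/T$.

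The proofs rest on one observation. A large best constant forces an almost tied pair of distant solutions in a parametric maximization problem, and Gaussian smoothing of the marginal function detects such a pair. This is related to the winner gap of Beier and Vöcking [8], and to the use of the average Laplacian of a convex function by Lee, Sidford and Vempala [11]. Section 2 applies the observation to $(P)$. Section 3 reduces the two examples to a single constraint by a random slicing. Section 4 treats the algorithms.

Throughout, $Z$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function. We write $\gtrsim$ for an inequality that holds up to a positive absolute factor. The events considered are projections of Borel sets, hence measurable.

## 2. Properties of the best constant for perturbed convex inequalities

### 2.1. Preliminary results

We first recall Robinson's argument.

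**Lemma 2.1** [16]. *Suppose that $F(x_0)=-\eta<0$ and $k>T$. Then there is $z\in C$ with $|z-x_0|>T\eta$.*

Proof. Take $x\notin C$ with $d(x,C)>TF(x)$. By convexity, $z=x_0+\frac{\eta}{\eta+F(x)}(x-x_0)$ belongs to $C$. Hence $TF(x)<|x-z|=F(x)|z-x_0|/\eta$. □

For a Lipschitz convex function $\varphi$ on $\mathbb R^N$ and $\tau>0$, let

$$H_\tau\varphi(c)=\mathbb E\,\varphi(c+\tau Z)-\varphi(c)\ \ge0 .$$

**Lemma 2.2.** *Let $S\subset\mathbb R^N\times\mathbb R$ have a bounded projection on $\mathbb R^N$, and suppose that the marginal function $\varphi(c)=\sup_{(x,t)\in S}(\langle c,x\rangle-t)$ is finite. Fix $c$ and $\eta\ge0$. Suppose that $(x_0,t_0)\in S$ attains the supremum, and that $(z,t)\in S$ satisfies*

$$\langle c,z\rangle-t\ge\varphi(c)-\eta,\qquad|z-x_0|\ge4\eta/\tau .$$

*Then $\eta\le H_\tau\varphi(c)$.*

Proof. Testing the two points gives, for every $h$,

$$\varphi(c+h)\ge\varphi(c)+\langle h,x_0\rangle+\big(\langle h,z-x_0\rangle-\eta\big)^+ .$$

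Take $h=\tau Z$ and average:

$$H_\tau\varphi(c)\ge\mathbb E\big(\tau|z-x_0|Z_1-\eta\big)^+\ge\eta\,\mathbb E[4Z_1-1;\ Z_1>0]=\eta\Big(\frac4{\sqrt{2\pi}}-\frac12\Big)\ge\eta.\qquad\square$$

Under (1.1), let $c$ and $\beta$ be the arithmetic means of the $a_i$ and of the $b_i$, and put

$$f(x)=\max_i\big(f_i(x)-\langle a_i-c,x\rangle-(b_i-\beta)\big),\qquad\bar\sigma=\sigma/\sqrt m .$$

The mean of a Gaussian sample is independent of the deviations from it. Therefore:

**(2.1)** *$F=f-\langle c,\cdot\rangle-\beta$, where $(c,\beta)$ is independent of $f$ and has independent $\mathcal N(0,\bar\sigma^2)$ coordinates.*

### 2.2. The upper estimate

For a nonempty compact convex set $D$, let $\omega(D)=\mathbb E\max_{x\in D}\langle Z,x\rangle$ be its Gaussian width.

**Theorem 2.1.** *Assume* (1.1), *let $T>0$ and put $u=\sqrt m/(\sigma T)$. For every nonempty compact convex $D\subset\mathbb R^N$,*

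$$\mathbb P(\emptyset\ne C\subset D,\ k>T)\le4\,\omega(D)\,u^2 .$$

*For $D=B$ this probability is at most $\min\{1,u,4\sqrt Nu^2\}$, and*

$$\mathbb E[k;\ \emptyset\ne C\subset B]\le\frac{\sqrt m}{\sigma}\big(2+\log(4\sqrt N)\big).$$

Proof. Use (2.1) and condition on $f$. We may assume that $\operatorname{dom}f$ meets $D$. Put $\varphi(c)=\max_{x\in D}(\langle c,x\rangle-f(x))$ and $\tau=4/T$.

If $\emptyset\ne C\subset D$, then $F$ has a minimizer $x_0\in D$, and $\eta=\varphi(c)+\beta$. The case $\eta=0$ has probability zero. If $\eta>0$ and $k>T$, Lemma 2.1 gives $z\in C$ with $|z-x_0|>4\eta/\tau$. Since $F(z)\le0$, we have $\langle c,z\rangle-f(z)\ge\varphi(c)-\eta$. Lemma 2.2 then yields

$$0<\varphi(c)+\beta\le H_\tau\varphi(c).$$

The density of $\beta$ is at most $1/(\bar\sigma\sqrt{2\pi})$. So this event has probability at most $\mathbb E H_\tau\varphi(c)/(\bar\sigma\sqrt{2\pi})$. Since $\varphi(c+h)\le\varphi(c)+\max_{x\in D}\langle h,x\rangle$,

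$$\mathbb EH_\tau\varphi(c)=\mathbb E\varphi\big(\sqrt{\bar\sigma^2+\tau^2}\,Z\big)-\mathbb E\varphi(\bar\sigma Z)\le\big(\sqrt{\bar\sigma^2+\tau^2}-\bar\sigma\big)\,\omega(D)\le\frac{\tau^2\omega(D)}{2\bar\sigma}.$$

The first assertion follows because $8/\sqrt{2\pi}<4$.

For $D=B$ we have $\omega(B)\le\sqrt N$. Lemma 2.1 also gives $0<\varphi(c)+\beta<2/T$, an event of probability at most $2u/\sqrt{2\pi}\le u$. Integration in $T$ gives the bound on the mean. □

### 2.3. The lower estimates

The exponent 2 does not depend on the regularity of the data.

**Proposition 2.1.** *Assume* (1.1). *Suppose that $\bigcap_i\operatorname{dom}f_i$ lies in $B$ and contains at least two points. Then*

$$\liminf_{T\to\infty}T^2\,\mathbb P(C\ne\emptyset,\ k>T)>0 .$$

*Consequently, for $p>0$, the moment $\mathbb E[k^p;\ C\neq\emptyset]$ is finite exactly when $p<2$, whereas $\mathbb E[1/\eta;\ \eta>0]=\infty$.*

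Proof. By (2.1) and Fatou's lemma we may fix $f$. Its conjugate $\varphi=f^*$ is Lipschitz, and $\eta=\varphi(c)+\beta$. Since $\operatorname{dom}f$ is not a point, $\varphi$ is not affine. Hence there are a unit vector $e$ and a smooth compactly supported $\psi:\mathbb R^N\to[0,1]$ with $\int\varphi\,\partial_e^2\psi>0$.

Let $\theta=1/(2T)$ and put

$$\Delta_\theta(c)=\varphi(c)+\varphi(c+\theta e)-2\varphi(c+\theta e/2)\ge0 .$$

Take $x\in\partial\varphi(c+\theta e)$. Then $\theta e\in\partial F(x)$. Fenchel's equality and the subgradient inequality give

$$F(x)=\theta\langle e,x\rangle-\varphi(c+\theta e)+\varphi(c)-\eta\ \ge\ \Delta_\theta(c)-\eta .$$

If $0<\eta<\Delta_\theta(c)$, it follows that $C\ne\emptyset$, $F(x)>0$ and $d(x,C)\ge F(x)/\theta$. Thus $k>T$.

The density of $(c,\beta)$ is bounded below on compact sets. So for $T\ge1$ this event has probability at least a fixed positive multiple of $\int\psi\Delta_\theta$. Since $\theta^{-2}\int\psi\Delta_\theta\to\frac14\int\varphi\,\partial_e^2\psi$, the first assertion follows. The moments of $k$ are then decided by Theorem 2.1. Finally, $\eta$ has a continuous positive density, so $\mathbb E[1/\eta;\ \eta>0]=\infty$. □

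We now show that all three regimes of Theorem 2.1 occur.

**Theorem 2.2.** *Let $m\le N$ and $\sigma,T>0$. There are functions $f_1,\dots,f_m$, affine on a common compact convex domain contained in $B$, such that under* (1.1)

$$\mathbb P(C\ne\emptyset,\ k>T)\gtrsim\min\{1,\ u,\ \sqrt N\,u^2\}.$$

Proof. By scaling, let $\sigma=1$. In the first two steps we consider one inequality

$$\gamma\le\langle c,x\rangle+\beta,\qquad x\in D\subset B,$$

where $\gamma$ is a constant and $(c,\beta)$ is standard Gaussian. Given $\theta>0$, we find $D$ and $\gamma$ such that

$$\mathbb P(\eta>0,\ k>1/\theta)\gtrsim\min\{1,\theta,\sqrt N\theta^2\}.\tag{2.2}$$

*Step 1: the case $N\ge3$, $\theta\le1/\sqrt N$.* Let $h(t)$, proportional to $(1-t^2)^{(N-3)/2}$, be the density of one coordinate of a uniform unit vector. Put $q=\int_{1/2}^1h$. Then

$$q\le\int_{1/2}^12t\,h(t)\,dt=\frac{3h(1/2)}{2(N-1)} .$$

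On $[\frac12,\frac12+\frac3{10N}]$ we therefore have $h\ge h(1/2)/2\gtrsim Nq$.

Let $D$ be the convex hull of $M=\lceil1/q\rceil$ independent uniform unit vectors $x_l$, and let $\gamma=\sqrt N/2$. It suffices to prove (2.2) on average over these vectors.

Condition on a vector $c$ with $N\le|c|^2\le N+\sqrt N$. By the central limit theorem, this range has probability $\gtrsim1$. Put $t_l=\langle x_l,c\rangle/|c|$ and $\delta=\theta/(10\sqrt N)\le1/(10N)$. Consider the event that, for some ordered pair $(i,j)$,

$$t_j\in\Big[\frac12,\frac12+\frac1{10N}\Big],\qquad t_i-t_j\in[\delta,2\delta],\qquad t_l<\frac12\ \ (l\ne i,j),\qquad\langle x_i,x_j\rangle\le t_it_j .$$

Given all the $t_l$, the last condition has probability $1/2$. Different pairs give disjoint events, so the total probability is

$$\gtrsim M(M-1)\,(Nq)^2\,\frac\delta N\,(1-q)^{M-2}\gtrsim N\delta .$$

On this event, $\langle x_i,x_j\rangle\le0.36$, and the gap $g=|c|(t_i-t_j)$ lies in $[\theta/10,3\theta/10]$. Also $\eta=|c|t_i-\gamma+\beta$, with $0\le|c|t_i-\gamma\le1$. Hence $0<\eta<g/2$ with conditional probability $\gtrsim\theta$.

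In that case every $z\in C$ is a convex combination of the $x_l$ giving weight more than $1/2$ to $x_i$. Thus $\langle z,x_j\rangle\le0.68$ and $d(x_j,C)\ge0.32$. Since $F(x_j)=g-\eta\in(0,g)$, we obtain $k\ge0.32/g>1/\theta$. The resulting probability is $\gtrsim N\delta\theta\gtrsim\sqrt N\theta^2$.

*Step 2: the other cases.* Let $N'=\min\{N,\lfloor\theta^{-2}\rfloor\}$. If $N'\ge3$, apply Step 1 in a subspace of dimension $N'$. Otherwise take $D=[-1,1]$ on a coordinate axis and $\gamma=0$. On the event $|\beta|<|c_1|<\theta$ we have $\eta>0$ and $k=1/|c_1|$. This event has probability $\gtrsim\min\{1,\theta^2\}$, which suffices because $N\le2$ or $\theta^2>1/3$. This proves (2.2).

*Step 3: several inequalities.* Put $p=\lceil m/2\rceil$ and $N_1=N-p+1\ge N/2$. Take $D\subset\mathbb R^{N_1}$ and $\gamma$ satisfying (2.2) for $\theta=\sqrt p/T\ge u/\sqrt2$. Identify $\mathbb R^N$ with $\mathbb R^{N_1}\times E$, where $E=\{y\in\mathbb R^p:\sum y_i=0\}$. On the domain

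$$D_\epsilon=(1-\epsilon)D\times\{y\in E:|y|\le\epsilon\}\subset B$$

define $f_i(x,y)=\gamma/\sqrt p+y_i/\epsilon^2$ for $i\le p$, and $f_i=-1/\epsilon$ for $i>p$. Let $C_\epsilon$ and $k_\epsilon$ refer to this system.

Fix the $a_i$ and $b_i$. Put $F_i(x)=\gamma/\sqrt p-\langle a_i,(x,0)\rangle-b_i$, and let $\bar F$ be the mean of $F_1,\dots,F_p$. Let $\bar C$ and $\bar k$ refer to the inequality $\bar F\le0$ on $D$. The function $\sqrt p\,\bar F$ is the residual of an inequality of the kind considered in (2.2). So, with probability $\gtrsim\min\{1,u,\sqrt Nu^2\}$, we have $\min_D\bar F<0$ and $\bar k>T$.

Suppose that this occurs. For $x\in D$, set $y_i=\epsilon^2(\bar F(x)-F_i(x))$. The point $((1-\epsilon)x,y)$ lies in $D_\epsilon$ for small $\epsilon$, and its largest residual tends to $\bar F(x)$. In particular $C_\epsilon\ne\emptyset$ for small $\epsilon$. Adding the first $p$ inequalities shows that all limit points of the sets $C_\epsilon$ lie in $\bar C\times\{0\}$. Hence $\liminf_{\epsilon\to0}k_\epsilon\ge\bar k>T$. By Fatou's lemma, some fixed $\epsilon>0$ gives the assertion. □

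## 3. Properties of the best constant for inclusions and cones

### 3.1. Preliminary results

For an inclusion there need not be a direction in which all constraints are relaxed together, so (2.1) is not available. We shall use a random direction instead, together with the following multiplier rule. It is obtained by a standard penalization argument.

**Lemma 3.1.** *Let $G\subset\mathbb R^N\times\mathbb R^m$ be closed and convex. Put $r(x)=\inf\{|y|:(x,y)\in G\}$, and suppose that $C=\{r=0\}$ is nonempty. Let $x'$ satisfy $d(x',C)>Tr(x')$, and let $z=\Pi_Cx'$. Then there are $\lambda$ and $e$, with $|\lambda|=1$ and $|e|\le1/T$, such that*

$$\langle\lambda,y\rangle\ge\langle e,x-z\rangle\qquad\text{for all }(x,y)\in G .$$

Proof. The function $r$ is closed and convex. For $0<t\le1$ put $x_t=z+t(x'-z)$. Then $Tr(x_t)<d(x_t,C)=t|x'-z|$.

Let $\bar x_t$ minimize $r+|\cdot-x_t|/T$. Then $|\bar x_t-x_t|\le Tr(x_t)<d(x_t,C)$. So $\bar x_t\notin C$, and $\bar x_t\to z$ as $t\to0$. By the sum rule there is $e_t\in\partial r(\bar x_t)$ with $|e_t|\le1/T$.

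Choose $(\bar x_t,\bar y_t)\in G$ with $|\bar y_t|=r(\bar x_t)>0$. This pair minimizes $|y|-\langle e_t,x\rangle$ on $G$. With $\lambda_t=\bar y_t/|\bar y_t|$, the first order condition gives

$$\langle\lambda_t,y\rangle\ge|\bar y_t|+\langle e_t,x-\bar x_t\rangle\qquad\text{on }G.$$

Pass to a convergent subsequence as $t\to0$. □

We shall use three known facts.

**(3.1)** *If $\lambda\in\mathbb R^m$ is a unit vector and $w$ is uniform on the unit sphere, then $|\langle\lambda,w\rangle|\ge1/(2\sqrt m)$ with probability at least $3/16$.* This is the Paley–Zygmund inequality, since $m\langle\lambda,w\rangle^2$ has mean 1 and second moment at most 3.

**(3.2)** *If $\psi$ is 1-Lipschitz, then $\operatorname{Var}\psi(Z)\le1$.* This is the Gaussian Poincaré inequality.

**(3.3)** *If $Q\subset\mathbb R^m$ is compact and convex, then $\mathbb P(Z\in Q,\ d(Z,\operatorname{bd}Q)\le\epsilon)\le4m^{1/4}\epsilon$.* This follows from Ball's bound on Gaussian surface area [6]; see [10].

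### 3.2. The estimate for convex inclusions

**Theorem 3.1.** *Let $\Gamma\subset B\times\mathbb R^m$ be closed and convex, and assume* (1.1). *Then, for every $T>0$, the inclusion $(I)$ satisfies*

$$\mathbb P(C\ne\emptyset,\ k_I>T)\le\frac{256\,(m+\sqrt{mN})}{\sigma^2T^2}.$$

Proof. By scaling, let $\sigma=1$. Let $\mathcal B$ be the event that there are $z\in C$ and a unit vector $\lambda$ with

$$\langle\lambda,y-Ax-b\rangle\ge-|x-z|/T\qquad\text{for all }(x,y)\in\Gamma.\tag{3.4}$$

By Lemma 3.1, applied to $G=\{(x,y-Ax-b):(x,y)\in\Gamma\}$, it suffices to bound $\mathbb P(\mathcal B)$. If $\mathcal B$ occurs for $\Gamma$, it occurs for $\Gamma\cap\{|y|\le R\}$ for all large $R$. By Fatou's lemma we may therefore assume that $\Gamma$ is compact. Put $\tau=8\sqrt m/T$.

*Step 1: the case $N\tau^4>1/2$.* On $\mathcal B$, the vector $b$ lies in the convex set $\{y-Ax:(x,y)\in\Gamma\}$, within $2/T$ of its boundary. Condition on $A$ and apply (3.3). Since $T<8(2N)^{1/4}\sqrt m$,

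$$\mathbb P(\mathcal B)\le\frac{8m^{1/4}}T\le\frac{64\cdot2^{1/4}\,m^{3/4}N^{1/4}}{T^2}\le\frac{39\,(m+\sqrt{mN})}{T^2}.$$

From now on, $N\tau^4\le1/2$.

*Step 2: slicing.* Fix an orthonormal basis $w_1,\dots,w_m$ of $\mathbb R^m$. Put $c_i=A^\top w_i$ and $\beta_i=\langle w_i,b\rangle$. These variables are independent and standard Gaussian. The compact convex set

$$\Gamma_i=\Big\{(x,t):\ \Big(x,\ tw_i+\sum_{j\ne i}(\langle c_j,x\rangle+\beta_j)w_j\Big)\in\Gamma\Big\}$$

does not depend on $(c_i,\beta_i)$. If it is empty, so is $C$. Otherwise define the 1-Lipschitz convex functions and the margins

$$\varphi_\pm(c)=\max_{(x,t)\in\Gamma_i}\pm(\langle c,x\rangle-t),\qquad\eta_\pm=\varphi_\pm(c_i)\pm\beta_i .$$

The set $C$ is nonempty exactly when the hyperplane $t=\langle c_i,x\rangle+\beta_i$ meets $\Gamma_i$, that is, when both margins are nonnegative. Their sum is always nonnegative. Hence the probability that $C\ne\emptyset$, given all variables except $\beta_i$, is

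$$\Phi(\varphi_+(c_i))+\Phi(\varphi_-(c_i))-1 .\tag{3.5}$$

Let $\mathcal E_i$ be the event that $\Gamma_i\ne\emptyset$ and that, for at least one sign,

$$0\le\eta_\pm\le\min\{\tau,\ H_\tau\varphi_\pm(c_i)\}.$$

We claim that $\mathcal E_i$ occurs if (3.4) holds and $|\langle\lambda,w_i\rangle|\ge1/(2\sqrt m)$. Choose the sign of $\langle\lambda,w_i\rangle$, and let $(x_0,t_0)$ attain $\varphi_\pm(c_i)$. At the corresponding point of $\Gamma$ we have $y-Ax_0-b=\mp\eta_\pm w_i$. So (3.4) gives

$$|x_0-z|\ge\frac{T\eta_\pm}{2\sqrt m}=\frac{4\eta_\pm}\tau .$$

In particular $\eta_\pm\le\tau$. The point $(z,\langle c_i,z\rangle+\beta_i)$ belongs to $\Gamma_i$ and has objective value $\varphi_\pm(c_i)-\eta_\pm$. Lemma 2.2, with $S=\pm\Gamma_i$, proves the claim.

*Step 3: the probability of $\mathcal E_i$.* Fix a sign, and write $\varphi=\varphi_\pm$, $v=\varphi(c_i)$ and $h=\min\{\tau,H_\tau\varphi(c_i)\}$. Given all variables except $\beta_i$, the probability that $0\le\eta_\pm\le h$ is $\Phi(v)-\Phi(v-h)$. Using $|\Phi''|\le1/4$ twice, and then (3.2), we get

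$$\begin{aligned}\Phi(v)-\Phi(v-h)&\le\Phi(v+h)-\Phi(v)+\tau^2/4\\&\le\Phi\big(\mathbb E_Z\,\varphi(c_i+\tau Z)\big)-\Phi(v)+\tau^2/4\\&\le\mathbb E_Z\,\Phi\big(\varphi(c_i+\tau Z)\big)-\Phi(v)+3\tau^2/8 .\end{aligned}$$

Let $p=\mathbb P(C\ne\emptyset)$. Let $p_i$ be the same probability when the covariance of $c_i$ alone is replaced by $(1+\tau^2)I$. Adding the two signs and using (3.5),

$$\mathbb P(\mathcal E_i)\le p_i-p+3\tau^2/4 .$$

Let $R_i$ be the density of $\mathcal N(0,(1+\tau^2)I)$ with respect to $\mathcal N(0,I)$, evaluated at $c_i$. The $R_i$ are independent, with mean 1 and variance $(1-\tau^4)^{-N/2}-1\le2N\tau^4$. Therefore

$$\sum_i(p_i-p)=\mathbb E\Big[\sum_i(R_i-1);\ C\ne\emptyset\Big]\le\frac12\,\mathbb E\Big|\sum_i(R_i-1)\Big|\le\frac{\tau^2}2\sqrt{2mN}.$$

It follows that $\sum_i\mathbb P(\mathcal E_i)\le\frac34\tau^2(m+\sqrt{mN})$ for every basis.

*Step 4: averaging.* Choose the basis uniformly at random. By (3.1) and Step 2, for each $(A,b)\in\mathcal B$ and each $i$, the event $\mathcal E_i$ occurs for a proportion at least $3/16$ of the bases. By Fubini's theorem,

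$$\frac{3m}{16}\,\mathbb P(\mathcal B)\le\frac34\,\tau^2(m+\sqrt{mN}).$$

Since $\tau^2=64m/T^2$, the theorem follows. □

### 3.3. The estimate for a cone and a random subspace

We recall some facts on intrinsic volumes; see [12] and [17, Section 6.5]. Let $K\subset\mathbb R^n$ be a closed convex cone with polar $K^\circ$. For $g\notin K^\circ$, Moreau's decomposition reads

$$g=s\nu+g^\circ,\qquad s=s(g)=|\Pi_Kg|,\qquad\nu=\Pi_Kg/s,\qquad g^\circ\in K^\circ\cap\nu^\perp .$$

The function $s(x)=\max\{\langle v,x\rangle:v\in K,\ |v|\le1\}$ is convex. Its gradient is locally Lipschitz outside $K^\circ$.

Suppose that $K$ is polyhedral and that $g$ is standard Gaussian. Let $J(g)$ be the dimension of the face containing $\Pi_Kg$ in its relative interior. The intrinsic volumes are $V_j(K)=\mathbb P(J=j)$. On the region associated with a face, $\Pi_K$ is the orthogonal projection on the span of that face. Hence:

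**(3.6)** *Given $J=j\ge1$, the variable $s$ has the law $\chi_j$ and is independent of $(\nu,g^\circ)$. Moreover, $\Delta s=(J-1)/s$ almost everywhere outside $K^\circ$.*

The $V_j$ extend continuously to all closed convex cones and do not depend on the ambient space. They satisfy the following case of the kinematic formula.

**(3.7)** *If $L'$ is a uniformly random subspace of codimension $r$, then $\mathbb E\,V_j(K\cap L')=V_{j+r}(K)$ for $j\ge1$.*

The next lemma replaces the smoothing argument of Theorem 2.1, which used a bounded domain. For $\rho>0$, let $\mathcal B_\rho(K)$ be the set of all $g\notin K^\circ$ for which there is a unit vector $z\in K$ with

$$\langle g,z\rangle=0,\qquad s(g)<\rho\,\sin\angle(z,\nu).$$

**Lemma 3.2.** *There are an absolute constant $M_1$ and numbers $q_j(\rho)\ge0$ with $\sum_{j\ge1}q_j(\rho)\le M_1\rho^2$ such that, for every closed convex cone $K$ in any dimension and a standard Gaussian vector $g$,*

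$$\mathbb P\big(g\in\mathcal B_\rho(K)\big)\le\sum_{j\ge1}q_j(\rho)V_j(K).$$

Proof. Let polyhedral cones $K_l$ decrease to $K$. Then $\Pi_{K_l}\to\Pi_K$ pointwise, so each point of $\mathcal B_\rho(K)$ lies in $\mathcal B_\rho(K_l)$ for all large $l$. By Fatou's lemma we may assume that $K$ is polyhedral.

*Step 1: faces of dimension at least two.* On $\mathcal B_\rho(K)$ we have $s<\rho$. So the part where $J=j$ has probability at most $V_j(K)\,\mathbb P(\chi_j<\rho)$. Now $\mathbb P(\chi_{2l+1}<\rho)\le\mathbb P(\chi_{2l}<\rho)$, and the latter is the probability that a Poisson variable of mean $\rho^2/2$ is at least $l$. Hence

$$\sum_{j\ge2}\mathbb P(\chi_j<\rho)\le\rho^2 .$$

If $\rho\ge1/10$, then also $\mathbb P(\chi_1<\rho)\le\rho\le10\rho^2$, and we are done. It remains to treat the part $J=1$ when $\rho<1/10$.

*Step 2: faces of dimension one.* Let $a=a(\nu,g^\circ)$ be the largest number in $[0,1]$ such that

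$$\nu+aw\in K\quad\text{for some unit vector }w\perp\nu\text{ with }\langle w,g^\circ\rangle\ge-\rho .\tag{3.8}$$

Put $a=0$ if there is no such $w$.

Let $g\in\mathcal B_\rho(K)$. Write $z=\nu\cos\alpha+w\sin\alpha$, where $w\perp\nu$ is a unit vector and $\sin\alpha>s/\rho$. We have

$$0=\langle g,z\rangle=s\cos\alpha+\langle g^\circ,z\rangle,\qquad\langle g^\circ,z\rangle\le0 .$$

So $\cos\alpha\ge0$ and $\langle w,g^\circ\rangle=-s\cot\alpha\ge-\rho$. Also $\nu+w\sin\alpha=z+(1-\cos\alpha)\nu\in K$. Thus $a\ge\sin\alpha>s/\rho$, and (3.6) gives

$$\mathbb P\big(g\in\mathcal B_\rho(K),\ J=1\big)\le\rho\,\mathbb E[a;\ J=1].\tag{3.9}$$

*Step 3: the mean of $a$.* Let $W$ be a standard Brownian motion independent of $g$, and put $X_t=g+W_t$. Let $\zeta$ be the minimum of $\rho^2$ and the first time at which $s(X_t)\notin(\rho,5\rho)$.

Fix $g$ with $J=1$ and $2\rho\le s(g)\le3\rho$. The function $s-\langle\nu,\cdot\rangle$ is nonnegative and vanishes at $g$. By Itô's formula,

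$$\mathbb E_W\big[s(X_\zeta)-\langle\nu,X_\zeta\rangle\big]=\frac12\,\mathbb E_W\int_0^\zeta\Delta s(X_t)\,dt .\tag{3.10}$$

The formula applies by mollification, since $s$ has bounded weak second derivatives on $\{s>\rho/2\}$ and $X_t$ has a density for $t>0$.

Suppose that $a>0$, and take $w$ as in (3.8). Consider the event

$$\max_{t\le\rho^2}|\langle\nu,W_t\rangle|<\rho,\qquad\langle w,W_{\rho^2}\rangle\ge6\rho .$$

By independence of the two components and by scaling, its probability is an absolute constant $p_0>0$. On this event $\rho<\langle\nu,X_t\rangle<4\rho$ for $t\le\rho^2$, and in particular $s(X_t)>\rho$. There are two possibilities.

- If $s(X_\zeta)=5\rho$, then $s(X_\zeta)-\langle\nu,X_\zeta\rangle\ge\rho\ge a\rho$.
- Otherwise $\zeta=\rho^2$ and $\langle w,X_\zeta\rangle\ge5\rho$. Since $\nu+aw\in K$,

$$s(X_\zeta)-\langle\nu,X_\zeta\rangle\ge\frac{\langle\nu+aw,X_\zeta\rangle}{\sqrt{1+a^2}}-\langle\nu,X_\zeta\rangle\ge\frac{5a\rho}{\sqrt2}-2a^2\rho\ge a\rho .$$

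So the left side of (3.10) is at least $p_0a\rho$.

Now integrate over these $g$. On the left, use (3.6) and $\mathbb P(2\rho\le\chi_1\le3\rho)\ge\rho/2$. On the right, $\Delta s\ge0$, so the restrictions on $g$ may be dropped. We obtain

$$p_0\rho^2\,\mathbb E[a;\ J=1]\le\int_0^{\rho^2}\mathbb E\big[\Delta s(X_t);\ 0<s(X_t)<5\rho\big]\,dt .$$

The vector $X_t$ has the law of $\sqrt{1+t}\,g$, and $s$ is positively homogeneous. So the integrand is at most its value at $t=0$, which by (3.6) is

$$\sum_{j\ge2}V_j(K)\,(j-1)\,\mathbb E[\chi_j^{-1};\ \chi_j<5\rho]\le\sum_{j\ge2}V_j(K)\,(5\rho)^{j-1}.$$

Here we used that the density of $\chi_j$ at $t$ is at most $t^{j-1}$ when $j\ge2$.

By (3.9), for $\rho<1/10$ we may therefore take $q_1=0$ and $q_j=\mathbb P(\chi_j<\rho)+\rho(5\rho)^{j-1}/p_0$ for $j\ge2$. The sum of these numbers is at most $(1+10/p_0)\rho^2$. □

**Theorem 3.2.** *There is an absolute constant $M_0$ with the following property. Let $K\subset\mathbb R^N$ be a closed convex cone, and let $L$ be a uniformly random subspace of codimension $m$, where $1\le m<N$. Then, for every $T>0$,*

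$$\mathbb P(\kappa>T)\le\frac{M_0\,m(N-m)}{T^2}\,\max_{j\ge m}V_j(K)\le\frac{M_0\,m(N-m)}{T^2}.$$

Proof. Let $L'$ be a uniformly random subspace of dimension $n=N-m+1$. Let $g$ be standard Gaussian in $L'$, and put $L=L'\cap g^\perp$ and $K'=K\cap L'$. Then $L$ is uniformly distributed. Given $L$, the vector $w=g/|g|$ is uniform on the unit sphere of $L^\perp$, and $|g|$ is an independent $\chi_n$ variable.

Fix $L$ with $\kappa>T$. Apply Lemma 3.1 to $G=\{(x,\Pi_{L^\perp}x):x\in K\}$. We get $z\in C\setminus\{0\}$, a unit vector $\lambda\in L^\perp$ and $e$ with $|e|\le1/T$, such that $\langle\lambda,x\rangle\ge\langle e,x-z\rangle$ on $K$. The choices $x=0$ and $x=2z$ show that $\langle e,z\rangle=0$. Hence

$$\langle\lambda,w\rangle\langle w,x\rangle=\langle\lambda,x\rangle\ge-d(x,\mathbb Rz)/T\qquad\text{for all }x\in K'.$$

By (3.1), symmetry and Markov's inequality, with conditional probability at least $3/64$ we have both $\langle\lambda,w\rangle\le-1/(2\sqrt m)$ and $|g|^2\le2n$. In that case

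$$\langle g,x\rangle\le\frac{2\sqrt{2mn}}T\,d(x,\mathbb Rz)\qquad\text{for all }x\in K'.$$

If $\Pi_{K'}g=0$, then $g$ lies on the boundary of the polar of $K'$ in $L'$, because $\langle g,z\rangle=0$. This has probability zero. Otherwise take $x=\nu$, the direction of $\Pi_{K'}g$. We find that $g\in\mathcal B_\rho(K')$, with $\rho=3\sqrt{mn}/T$.

Apply Lemma 3.2 conditionally on $L'$, and then (3.7):

$$\frac3{64}\,\mathbb P(\kappa>T)\le\sum_{j\ge1}q_j(\rho)\,V_{j+m-1}(K)\le M_1\rho^2\max_{j\ge m}V_j(K).$$

Since $n\le2(N-m)$, we may take $M_0=384M_1$. □

**Remark 3.1.** The second bound of Theorem 3.2 has the optimal order. Let $q=N-m-1\ge1$, and let $K$ be a subspace of dimension $m+1$. Then $\kappa^{-2}$ is the smallest of the squared sines $t_1,\dots,t_p$ of the principal angles between $L^\perp$ and $K^\perp$, where $p=\min\{m,q\}$. By [13, Section 3.3], their joint density on $[0,1]^p$ is proportional to

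$$\prod_i(1-t_i)^{(|m-q|-1)/2}\prod_{i<j}|t_i-t_j| .$$

This expression is homogeneous of degree $mq/2-p$ in the variables $1-t_i$. So, for $T\ge1$,

$$\mathbb P(\kappa>T)=1-(1-T^{-2})^{mq/2}\gtrsim\min\{1,\ m(N-m)/T^2\}.$$

Up to an absolute factor, no convex cone has a heavier tail than this system of linear equations.

## 4. Example: the expected running time of two projection methods

It is classical that an error bound gives linear convergence of projection methods, with a number of steps proportional to the square of the constant [7, 14]. A tail of order $T^{-2}$ is just what is needed to average this number with only a logarithmic loss.

**Proposition 4.1.** *Let $0<\epsilon\le1/2$ and $\ell=\log(1/\epsilon)$.*

1) *Let the $f_i$ be finite and convex on $\mathbb R^N$, assume* (1.1), *and fix $\Lambda>0$. Let $\mathcal E$ be the event that $(P)$ has a solution in $B$ and that the subgradients of $F$ on $B$ have norm at most $\Lambda$. Consider Polyak's method*

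$$x_0=0,\qquad x_{j+1}=\Pi_B\big(x_j-F(x_j)\,\xi_j/|\xi_j|^2\big),\qquad\xi_j\in\partial F(x_j),$$

*and let $n$ be the first index with $F(x_n)\le\epsilon\Lambda$. Then*

$$\mathbb E[n;\ \mathcal E]\le1+2\ell+16\,m\sqrt N\,(\Lambda/\sigma)^2\,\ell^2 .$$

2) *Let $K$ and $L$ be as in Theorem* 3.2, *and suppose that $\langle x,x'\rangle\ge0$ on $K\times K$. Let $x_0\in K\cap B$ and $x_{j+1}=\Pi_K\Pi_Lx_j$, and let $n$ be the first index with $d(x_n,L)\le\epsilon$. Then*

$$\mathbb E[n;\ K\cap L\ne\{0\}]\le1+2\ell+4M_0\,m(N-m)\,\ell^2 .$$

Proof. In case 1), let $C$ and $k$ refer to the system restricted to $B$, and put $r_j=F(x_j)/\Lambda$ and $Y=\Lambda k$. In case 2), put $r_j=d(x_j,L)$ and $Y=\kappa$. Set $Y=0$ outside the event considered.

On that event, with $d_j=d(x_j,C)$, the usual projection inequalities give, for $j<n$,

$$d_0\le1,\qquad d_{j+1}^2\le d_j^2-r_j^2,\qquad d_j\le Yr_j,\qquad r_j>\epsilon .$$

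Hence $n\le\epsilon^{-2}$. If $n\ge1$, then also $\epsilon^2<d_{n-1}^2\le\exp(-(n-1)/Y^2)$. Together these give

$$n\le1+2\ell\min\{Y^2,\epsilon^{-2}\}.$$

By Theorems 2.1 and 3.2, $\mathbb P(Y^2>t)\le M/t$, with $M=4m\sqrt N(\Lambda/\sigma)^2$ in case 1) and $M=M_0m(N-m)$ in case 2). So $\mathbb E\min\{Y^2,\epsilon^{-2}\}\le1+2M\ell$. □

**Remark 4.1.** With a tail of order $1/T$, as provided by the distance to infeasibility, the same computation gives only a bound of order $\epsilon^{-1}\log(1/\epsilon)$.

**Remark 4.2.** We have not determined the optimal dependence on $m$ in Theorem 2.1 when $m$ is much larger than $N$, nor in Theorem 3.1. The constant $M_0$ given by the proof is large, and we have not tried to reduce it.
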